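# Honest and adaptive confidence intervals for integrated volatility under nonnegative mixtures of stable-like jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Itô semimartingale is observed at $n$ equidistant times, and its volatility and jump coefficient are $1/2$-Hölder in mean square. Up to $O(x^{-r})$, the tail of its spot Lévy measure is an arbitrary random, time-varying, nonnegative mixture of powers $x^{-\beta}$ with $\beta\le\bar\beta$. The bounds $\bar\beta\in(1,2)$ and $r\in(\bar\beta/2,1)$ are known. We construct one confidence interval for the integrated volatility with three properties. Its asymptotic coverage is uniform over bounded classes of such jumps. If the mixture has finitely many indices at each time, with càdlàg paths, it is asymptotically the efficient interval of the continuous case. At Lévy processes with any mixing measure, under a mild lower bound on the Lévy density, no uniformly valid interval is shorter by more than a factor $n^{o(1)}$. If signed mixtures are allowed and $\bar\beta\ge3/2$, the first two properties are incompatible.

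**AMS 2020 subject classifications:** 60F05, 60G51, 62G15, 62M09.

**Keywords:** Adaptation, Confidence Interval, Integrated Volatility, Itô Semimartingale, Jump Activity, Moment Problem, Stable Process.

## 1 Introduction

This paper concerns inference on the integrated volatility $C=\int_0^1\sigma_s^2\,ds$ of a one-dimensional Itô semimartingale $X$. The process is observed without noise at the times $i/n$, and its jumps may have infinite variation.

Such jumps bias the usual estimators by more than $n^{-1/2}$, and without structural assumptions the bias cannot be removed [11]. Jacod and Todorov [12, 13] restored the rate $\sqrt n$ when the tail of the Lévy measure is, near $0$, a finite sum of powers whose indices lie on a grid. Their procedure removes the powers one at a time, and the number of steps is fixed in advance. They left open how to read this number from the data, and how to treat random and time-varying indices.

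Behind the first of these problems lies a more basic one. The bias comes from jumps that are too small to be seen individually, so every correction extrapolates from larger jumps. A limit theorem for a fixed number of indices does not show that the extrapolation has succeeded, since further indices, or a continuum of them, may be present.

We therefore ask two questions. First, can the data certify that the bias is gone? That is, can a confidence interval be valid whatever the number of indices, and yet be as short as in the continuous case when this number is finite? Second, can one procedure give essentially the shortest valid interval at every mixture of indices? In nonparametric models, adaptation of this kind is usually impossible [15].

Here both answers are positive, because jump intensities are nonnegative. We assume that the tail of the spot Lévy measure is $\int x^{-\beta}A_t(d\beta)+O(x^{-r})$, where $A_t$ is an unknown nonnegative random measure. We need a known upper bound $\bar\beta<2$ on the indices, a known $r\in(\bar\beta/2,1)$, and mean square regularity in time of the kind used in [13]. We then construct an interval $I_n$ with the following properties.

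1. Uniformly over bounded classes, $I_n$ contains, up to $o(n^{-1/2})$, the classical interval computed from the unobserved continuous part of $X$. Its coverage is thus uniform with respect to the jumps (Theorem 3).
2. Suppose there are finitely many indices, which may be random càdlàg processes. Then $I_n$ is asymptotically equal to that classical interval, and its midpoint is rate and variance efficient. No grid condition, symmetry or bound on the number of indices is needed (Theorem 4).
3. Consider a Lévy process with any mixing measure, whose Lévy measure dominates a multiple of the mixture density on one side of $0$. There, no uniformly valid interval improves on $I_n$ by more than a factor $n^{o(1)}$, even if it was designed for that process (Theorem 5).

The sign condition cannot be dropped. If coverage is required for signed mixtures, no interval has length of order $n^{-1/2}$, even at a Brownian motion plus one stable process of index $\beta\ge3/2$ (Theorem 6).

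We compute truncated variations at all thresholds from about $n^{-1/2}$ to $1$, and remove their discretization bias with the multi-scale weights of Bull [4]. We then keep every value of the volatility that is compatible with these statistics for some nonnegative mixture. This last step is the principle of strict bounds [18], called $F$-localization in [9]; see also [1]. Its analysis uses the polynomials of Gauss and Gauss–Radau quadrature [8], which play a similar role for Gaussian mixtures in [20]. Judging an interval at each single parameter by a local modulus of continuity follows Cai, Low and Xia [5]. A related deterministic extrapolation problem is solved in [3].

Section 2 gives the setting and reviews earlier work. Section 3 introduces the truncated statistics. Section 4 defines the interval and states the main results. Section 5 contains the proofs.

## 2 Setting and earlier results

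### 2.1 The general setting

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, let
$$X_t=X_0+X'_t+\delta*(\underline p-\underline q)_t+\delta'*\underline p_t,\qquad X'_t=\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s.\tag{2.1}$$
Here $W$ is a Brownian motion, and $\underline p$ is a Poisson measure on $\mathbb R_+\times E$ with compensator $\underline q=dt\otimes\lambda(dz)$. The processes $b,\sigma$ are optional, the functions $\delta,\delta'$ are predictable, and $|\delta|\le1$. We write $c_t=\sigma_t^2$, $\Delta_n=1/n$ and $\Delta_i^nX=X_{i\Delta_n}-X_{(i-1)\Delta_n}$.

The spot Lévy measure $F_t$ is the image of $\lambda$ under $\delta(t,\cdot)$, restricted to $\mathbb R\setminus\{0\}$. Its tail is $\overline F_t(x)=F_t(\{y:|y|>x\})$.

### 2.2 Some known results

If $X'$ were observed, one would use
$$\widehat C'_n=\sum_{i=1}^n(\Delta_i^nX')^2,\qquad V'_n=\frac{2}{3\Delta_n}\sum_{i=1}^n(\Delta_i^nX')^4.$$
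Under the assumptions below, $V'_n\to V=2\int_0^1c_s^2\,ds$ in probability. Moreover $\sqrt n(\widehat C'_n-C)$ converges stably in law to a conditionally centered Gaussian variable with variance $V$; see [10]. This is the efficiency benchmark [6]. Truncation of the increments [16] attains it when the jump activity index is below $1$.

If the activity is only known to be at most $\beta>1$, no estimator has a uniform rate better than $(n\log n)^{1-\beta/2}$; see [11], and [14] for a refinement. For stable-like jumps, the efficient results closest to ours are the following.

- With one constant index, [12] attains the rate $\sqrt n$, and the variance $V$ for symmetric jumps. Boniece, Figueroa-López and Han [2] attain $V$ without symmetry for an index below $8/5$.
- With finitely many constant indices on a grid, [13] attains the variance $2V$.
- For Lévy processes with a known number of indices, Mies [17] attains $V$.

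All of these are limit theorems at a fixed process with finitely many constant indices.

### 2.3 Assumptions

Fix $\bar\beta\in(1,2)$ and $r\in(\bar\beta/2,1)$, and put $\mathcal B=[r,\bar\beta]$. For $\Gamma\ge1$, let $\mathcal S(\Gamma)$ be the class of processes (2.1) such that, for all $s,t\in[0,1]$ and $x\in(0,1]$,
$$|b_t|\le\Gamma,\qquad|\sigma_t|\le\Gamma,\qquad\int(|\delta'(t,z)|^r\wedge1)\,\lambda(dz)\le\Gamma,\tag{2.2}$$
$$\mathbb E\Big(|\sigma_t-\sigma_s|^2+\int|\delta(t,z)-\delta(s,z)|^2\lambda(dz)\Big)\le\Gamma|t-s|,\tag{2.3}$$
$$\Big|\overline F_t(x)-\int_{\mathcal B}x^{-\beta}A_t(d\beta)\Big|\le\Gamma x^{-r}.\tag{2.4}$$
Here $A_t(\omega,d\beta)$ is a measurable family of nonnegative measures on $\mathcal B$, each of mass at most $\Gamma$.

**Assumption (M):** *On events of probability arbitrarily close to $1$, the process $X$, its coefficients and the measures $A_t$ coincide on $[0,1]$ with those of a member of some $\mathcal S(\Gamma)$.*

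**Remark 1** *After the usual localization, Assumption (A) of [13] implies (M), provided $\bar\beta$ bounds the indices and $r$ is close enough to $1$. The measure $A_t$ then has finitely many fixed atoms, and indices below $r$ go into the remainder.*

*Time-varying indices are also covered. Let $\lambda$ be Lebesgue measure on $[1,\infty)$ and $\delta(t,z)=\gamma_tz^{-1/\beta_t}$, with $|\gamma_t|\le1$ and $\beta_t\in\mathcal B$. Then (2.4) holds with the mass $|\gamma_t|^{\beta_t}$ at $\beta_t$, and (2.3) holds if $\gamma_t$ and $\beta_t$ are $1/2$-Hölder in mean square. Such components can be superposed on disjoint copies of $[1,\infty)$.*

The lower bounds use Lévy processes only. Let $\mathcal L(\Gamma)$ consist of the members of $\mathcal S(\Gamma)$ with $X_0=0$ and $c\ge1/\Gamma$, for which $b,\sigma,\delta,\delta',A$ do not depend on $(\omega,t)$. For these processes $C=c$. Let $\mathcal L^\pm(\Gamma)$ be the larger class in which $A$ may be a signed measure of total variation at most $\Gamma$.

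Fix $\alpha\in(0,1/2)$. A sequence of intervals $I'_n$ built from the observations is called *honest* if
$$\liminf_n\ \inf_{X\in\mathcal L(\Gamma)}\mathbb P(C\in I'_n)\ge1-\alpha\quad\text{for every }\Gamma.$$
It is *honest for signed mixtures* if the same holds with $\mathcal L^\pm(\Gamma)$.

## 3 Initial Estimators

The tuning sequences are
$$m=\lceil\sqrt{\log n}\,\rceil,\qquad\ell=8^m,\qquad u_n=e^m\sqrt{\Delta_n}.\tag{3.1}$$
Thus $\ell=n^{o(1)}$ and $u_n=n^{-1/2+o(1)}$. Throughout, $n$ is large.

Take a smooth even function $\varphi$ with $1_{[-1,1]}\le\varphi\le1_{[-2,2]}$ and $\|\varphi^{(j)}\|_\infty\le K^{j+1}(j!)^2$ for all $j$ and some $K$. The usual construction from $e^{-1/x}$ gives one. Put
$$g(x)=\int_0^x2y\varphi(y)\,dy,\qquad g_u(x)=u^2g(x/u).$$
Thus $g_u$ is the square function, smoothly truncated at level $u$.

As in [4], we use the weights $w_k=(-1)^{k+1}\binom mk/k$. They satisfy
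$$\sum_{k=1}^mw_kk=1,\qquad\sum_{k=1}^mw_kk^j=0\quad(2\le j\le m),\qquad\sum_{k=1}^m|w_k|k\le2^m.\tag{3.2}$$

Split $\{1,\dots,n-m\ell\}$ into $m$ consecutive blocks $N_j$ whose sizes differ by at most one. Let $T_j$ be the union of the intervals $[(i-1)\Delta_n,i\Delta_n]$ over $i\in N_j$. The initial estimators are
$$\widehat C(u)^n_j=\sum_{i\in N_j}\frac1\ell\sum_{l=1}^\ell\sum_{k=1}^mw_k\,g_u\Big(\sum_{h=0}^{k-1}\Delta^n_{i+hl}X\Big),\qquad\widehat V_n=\frac2{3\Delta_n}\sum_{i=1}^ng_{u_n}(\Delta_i^nX)^2.\tag{3.3}$$
The sum over $k$ removes the discretization bias. The average over the lag $l$ prevents this correction from increasing the asymptotic variance.

Let $Q_j^n$ be defined as $\widehat C(u)_j^n$, with $X'$ in place of $X$ and $x^2$ in place of $g_u(x)$. Put $Q_n=\sum_jQ^n_j$. For a finite signed measure $\nu$ on $\mathcal B$, write
$$\widehat\nu(u)=\int u^{2-\beta}\nu(d\beta).$$
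The function $\chi(\beta)=\int_0^2g'(x)x^{-\beta}dx$ is positive and continuous on $\mathcal B$. Set
$$\mu_j^n(d\beta)=\chi(\beta)\int_{T_j}A_t(d\beta)\,dt,\qquad R(u)^n_j=\widehat C(u)_j^n-Q_j^n-\widehat\mu_j^n(u).$$

**Theorem 2** *For every $\Gamma$ there is a constant $K$ such that, for all large $n$, all $X\in\mathcal S(\Gamma)$ and all $u\in[u_n,1]$,*
$$\sum_{j=1}^m\mathbb E|R(u)^n_j|\le Km2^m\ell\,u^{2-r},\tag{3.4}$$
$$\mathbb E|Q_n-\widehat C'_n|\le Km2^{-m/2}\sqrt{\Delta_n},\qquad\mathbb E\big|\widehat V_n^{1/2}-V_n'^{1/2}\big|^2\le K\frac{u_n^{4-2r}}{\Delta_n}.\tag{3.5}$$

So the Brownian sampling error sits in a term that does not depend on $u$. At the lowest thresholds the remaining error is $o(\sqrt{\Delta_n})$.

## 4 Adaptive Confidence Intervals

For a function $G$ on $[u_n,1]$, put $\|G\|_n=\int_{u_n}^1|G(u)|\,u^{r-3}du$. Let $z_\alpha$ be the standard normal quantile of order $1-\alpha/2$.

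**Step 1 - compatible mixtures:** Let $\mathcal K_n$ be the set of families $(q_j,\nu_j)_{j\le m}$, with $q_j\in\mathbb R$ and $\nu_j$ a finite nonnegative measure on $\mathcal B$, such that
$$\sum_{j=1}^m\big\|\widehat C(\cdot)^n_j-q_j-\widehat\nu_j\big\|_n<\ell^2.\tag{4.1}$$

**Step 2 - bounds:** Let $L_n$ and $U_n$ be the infimum and supremum of $\sum_jq_j$ over $\mathcal K_n$. If $\mathcal K_n$ is empty, put $L_n=U_n=0$.

**Step 3:** Set
$$I_n=\Big[L_n-z_\alpha\sqrt{\Delta_n\widehat V_n},\ U_n+z_\alpha\sqrt{\Delta_n\widehat V_n}\Big],\qquad\widehat C_n=\frac{L_n+U_n}2.$$

Step 2 consists of two convex programs. Their values are measurable, since the strict inequality in (4.1) allows a restriction to a countable dense set. The procedure uses $r$ and $\bar\beta$, but not $\Gamma$.

**Theorem 3** *For all $\Gamma$ and $\eta>0$,*
$$\inf_{X\in\mathcal S(\Gamma)}\mathbb P\Big(\big\{x:\sqrt n\,|x-\widehat C'_n|\le z_\alpha V_n'^{1/2}-\eta\big\}\subset I_n\Big)\to1.\tag{4.2}$$
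*Consequently $\liminf_n\mathbb P(C\in I_n)\ge1-\alpha$ in each of the following cases:*

*(a) along any sequence in $\mathcal S(\Gamma)$ with a common continuous part $X'$ for which $C>0$ a.s., the jumps depending on $n$ in any way;*

*(b) along any sequence in $\mathcal L(\Gamma)$, so that $I_n$ is honest;*

*(c) for a fixed $X$ satisfying (M), with $C>0$ a.s.*

We do not claim that the classical interval has uniform coverage when the volatility process also changes with $n$. Statement (4.2) says that the jumps cause no further loss of coverage.

Let $S(\omega)$ be the closed support of the measure $dt\,A_t(\omega,d\beta)$ on $[0,1]\times\mathcal B$, and let $S_t=\{\beta:(t,\beta)\in S\}$.

**Theorem 4** *Assume (M), and that almost surely $S_t$ is finite for every $t$. Then $\sqrt n\,(U_n-L_n)\to0$ in probability. The variables $\sqrt n(\widehat C_n-C)$ converge stably in law to a conditionally centered Gaussian variable with variance $V$, and $\sqrt n\,|I_n|\to2z_\alpha\sqrt V$ in probability. If $C>0$ a.s., then $\mathbb P(C\in I_n)\to1-\alpha$.*

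The condition on $S$ holds when $A_t$ is carried by a finite, possibly random, number of càdlàg or càglàd paths. These paths may cross, merge and jump. Compared with Theorem 4 of [13], the grid condition disappears and the variance is halved. In exchange, the bound $r$ must be known.

Next we turn to arbitrary mixtures. Write $f_A(x)=\int\beta x^{-1-\beta}A(d\beta)$. For $X\in\mathcal L(\Gamma)$ we use the following condition.

**Assumption (D):** *For some $a>0$ we have $F(dx)\ge af_A(x)\,dx$ on $(0,a)$.*

It holds for mixtures of stable or tempered stable processes, with bounded tempering rates, in which positive jumps carry at least a fixed share of each intensity. Every $A$ occurs in such a process. By symmetry, the negative half-line could be used instead. Put
$$\rho_n=\exp\big(32(\log n)^{3/4}\big)=n^{o(1)}.$$

**Theorem 5** *Let $X\in\mathcal L(\Gamma)$ satisfy (D). There are processes $X^n\in\mathcal L(2\Gamma)$, with integrated volatilities $c_n$, such that the total variation distance between the laws of the observations of $X$ and of $X^n$ tends to $0$, and*
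$$\mathbb P\big(|I_n|\le\rho_n|c_n-c|\big)\to1.\tag{4.3}$$
*Hence every honest sequence $I'_n$ satisfies*
$$\liminf_n\mathbb P\big(|I_n|\le\rho_n|I'_n|\big)\ge1-2\alpha.\tag{4.4}$$
*Both probabilities are computed under $X$.*

The last theorem shows that nonnegativity is what allows adaptation. It also shows that some nonnegative mixtures do require long intervals.

**Theorem 6** *Let $\beta_0\in(1,\bar\beta]$ and $\gamma=\sqrt{(2-\beta_0)(2+\beta_0-2r)}$. Let $X\in\mathcal L(\Gamma)$ satisfy (D). Then*
$$\liminf_n\mathbb P\big(|I'_n|\ge n^{-\gamma/2}/\rho_n\big)\ge1-2\alpha$$
*in each of the following cases:*

*(a) $A$ is a nonzero point mass at $\beta_0$, and $I'_n$ is honest for signed mixtures;*

*(b) $A$ dominates a positive multiple of Lebesgue measure on $[r,\beta_0]$, and $I'_n$ is honest.*

Since $2r>\beta_0$, we have $\gamma<1$ whenever $\beta_0\ge3/2$. For any $\beta_0>1$, we have $\gamma<1$ once $r$ is close to $1$. By contrast, at the process in (a) the interval $I_n$ has the efficient length.

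**Remark 7** *The de-biasing step of [12, 13] is the simplest case of the bounds behind Theorem 4. Ignore the noise, and let $y_i=C+\widehat\mu(e^iu)$ with $\mu\ge0$ nonzero. A polynomial $p(z)=\sum_ip_iz^i\ge0$ with $p(1)=1$ gives $C\le\sum_ip_iy_i$. Minimizing over $p(z)=(1+\theta(z-1))^2$ yields*
$$C\le y_0-\frac{(y_1-y_0)^2}{y_2-2y_1+y_0},$$
*and the right side has the form of (4.1) in [13]. Polynomials that are nonpositive on the range of $e^{2-\beta}$ give lower bounds. Step 2 exploits both kinds without choosing a degree, and the observable gap $U_n-L_n$ replaces a stopping rule.*

**Remark 8** *All results are asymptotic. The sequences in (3.1) and the tolerance in (4.1) were chosen to keep the proofs short. They are not calibrated for realistic sample sizes.*

## 5 Proofs

We write $\Delta=\Delta_n$ and $\Lambda=\log(1/u_n)$. The constant $K$ may depend on $r,\bar\beta,\varphi,\alpha,\Gamma$, and from Section 5.4 on also on the fixed process $X$. It never depends on $n$, $u$ or the summation indices. We often use
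$$e^{-m^2}\le\Delta,\qquad m^2/3\le\Lambda\le m^2-2m,\qquad m\Delta\le u^2\le1\quad\text{for }u\in[u_n,1].\tag{5.1}$$

### 5.1 Estimates

Let $X\in\mathcal S(\Gamma)$ and $u\in[u_n,1]$. We have $|g_u|\le Ku^2$, $|g_u'(x)|\le K(|x|\wedge u)$ and $|g_u''|\le K$. Hence
$$|g_u(x+y)-g_u(x)|\le Ku(|y|\wedge u),\qquad|g'_u(x+y)-g'_u(x)|\le K(|y|\wedge u).\tag{5.2}$$
Since $1<\bar\beta<2r<2$, condition (2.4) gives
$$\overline F_t(u)\le Ku^{-2r},\qquad\int(x^2\wedge u^2)F_t(dx)\le Ku^{2-2r},\qquad\int_{|x|>u}|x|F_t(dx)\le Ku^{1-2r}.\tag{5.3}$$

Fix $k\le m$, $l\le\ell$ and $i$ with $i+(k-1)l\le n$, and put $s=(i-1)\Delta$. Let $H$ be the union of the $k$ sampling intervals numbered $i,i+l,\dots,i+(k-1)l$. It has length $k\Delta$ and lies in $[s,s+m\ell\Delta]$.

Let $x$, $y$ and $v$ be the increments over $H$ of $X'$, $\delta*(\underline p-\underline q)$ and $\delta'*\underline p$. Freezing the coefficients at time $s$, put
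$$\tilde x=\sigma_s\int_HdW_t,\qquad\tilde y=\int_{H\times E}\delta(s,z)\,(\underline p-\underline q)(dt,dz).$$

**Lemma 9** *We have*
$$\mathbb E(x-\tilde x)^2+\mathbb E(y-\tilde y)^2\le Km^2\ell\Delta^2,\qquad\mathbb E|g_u(x)-x^2|^2\le K\Delta^4,$$
$$\mathbb E(y^2\wedge u^2)+\mathbb E(\tilde y^2\wedge u^2)\le Kk\Delta u^{2-2r},\qquad\mathbb E(|v|\wedge u)\le Kk\Delta u^{1-r}.$$

**Proof.** The first bound follows from the Itô isometry, (2.3) and $|b|\le\Gamma$.

For the second, $|g_u(x)-x^2|\le x^21_{\{|x|>u\}}$. The exponential inequality for continuous martingales gives $\mathbb P(|x|>u)\le2\exp(-e^{2m}/(Km))\le K\Delta^8$. We conclude by the Cauchy–Schwarz inequality.

For the third, split $y$ according to whether $|\delta|\le u$, and apply (5.3). The compensated small jumps have variance at most $Kk\Delta u^{2-2r}$. A larger jump occurs in $H$ with probability at most $Kk\Delta u^{-2r}$. The compensator of the larger jumps is at most $Kk\Delta u^{1-2r}$, and its square is at most $Kk\Delta u^{2-2r}$ by (5.1). The same argument applies to $\tilde y$.

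The last bound follows from the subadditivity of $|\cdot|\wedge u$ and from $|\delta'|\wedge u\le u^{1-r}(|\delta'|^r\wedge1)$. $\square$

Put $J(x,y)=g_u(x+y)-g_u(x)$ and $F_t(g_u)=\int g_u\,dF_t$. Recalling that $x$ and $y$ depend on $(i,k,l)$, set
$$\xi_i=\frac1\ell\sum_{l=1}^\ell\sum_{k=1}^mw_kJ(x,y),\qquad i\le n-m\ell.$$

**Lemma 10** *We have $\mathbb E\xi_i^2\le Km4^m\Delta u^{4-2r}$ and*
$$\mathbb E\Big|\mathbb E(\xi_i\mid\mathcal F_s)-\int_s^{s+\Delta}F_t(g_u)\,dt\Big|\le Km2^m\ell\Delta u^{2-r}.$$

**Proof.** The first claim follows from (5.2), (3.2) and Lemma 9. The second takes three steps.

1) Put $D=y-\tilde y$. By (5.2) and Taylor's formula,
$$|J(x,y)-J(\tilde x,y)|\le K|x-\tilde x|\,(|y|\wedge u),$$
$$|J(\tilde x,y)-J(\tilde x,\tilde y)-g'_u(\tilde x)D|\le K(|\tilde y|\wedge u)|D|+KD^2.$$
From time $s$ on, $g_u'(\tilde x)$ is the terminal value of a bounded continuous martingale, and $D$ is the terminal value of a purely discontinuous square integrable martingale started at $0$. Hence $\mathbb E(g'_u(\tilde x)D\mid\mathcal F_s)=0$. Lemma 9 and (5.1) now give
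$$\mathbb E\big|\mathbb E(J(x,y)-J(\tilde x,\tilde y)\mid\mathcal F_s)\big|\le Km\sqrt\ell\,\Delta\sqrt{m\Delta}\,u^{1-r}+Km^2\ell\Delta^2\le Km\ell\Delta u^{2-r}.$$

2) Given $\mathcal F_s$, the variable $\tilde x+\tilde y$ is distributed as the value at time $k\Delta$ of a Lévy process with generator
$$\mathcal Af=\frac{c_s}2f''+\int\big(f(\cdot+z)-f-zf'\big)F_s(dz).$$
This operator commutes with differentiation, and $\|\mathcal Af\|_\infty\le K\|f''\|_\infty$. The bounds on $\varphi$ thus give $\|\mathcal A^{m+1}g_u\|_\infty\le(Km)^{4m+4}u^{-2m}$.

Expand the semigroup to order $m$ in time. By (3.2) and $g_u(0)=0$, only the first order term survives in the weighted sum. Therefore
$$\Big|\sum_kw_k\mathbb E(g_u(\tilde x+\tilde y)\mid\mathcal F_s)-\Delta\big(c_s+F_s(g_u)\big)\Big|\le\Delta(Km)^{5m+5}e^{-2m^2}\le K\Delta^2.$$
The same holds with $\tilde y$ and $F_s$ replaced by $0$. Subtracting,
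$$\Big|\sum_kw_k\mathbb E(J(\tilde x,\tilde y)\mid\mathcal F_s)-\Delta F_s(g_u)\Big|\le K\Delta^2.$$

3) We have $|g_u(z)-g_u(z')|\le K(|z|\wedge u+|z'|\wedge u)|z-z'|$. For $t\in[s,s+\Delta]$, the Cauchy–Schwarz inequality, (2.3) and (5.3) then give
$$\mathbb E|F_t(g_u)-F_s(g_u)|\le Ku^{1-r}\sqrt\Delta\le Ku^{2-r}.$$
Combining the three steps with $\sum_k|w_k|\le2^m$ proves the claim. $\square$

### 5.2 Proof of Theorem 2

1) By (5.2) and Lemma 9,
$$\mathbb E|g_u(x+y+v)-x^2-J(x,y)|\le Km\Delta u^{2-r}.$$
Replacing $\widehat C(u)^n_j-Q_j^n$ by $\sum_{i\in N_j}\xi_i$ therefore costs at most $Km2^mu^{2-r}$ in $L^1$, summed over $j$.

Along each residue class of $i$ modulo $m\ell$, the variables $\xi_i-\mathbb E(\xi_i\mid\mathcal F_{(i-1)\Delta})$ are martingale differences. By Lemma 10, their sum over $N_j$ has $L^2$ norm at most
$$\sqrt{m\ell}\,\Big(\sum_{i\in N_j}\mathbb E\xi_i^2\Big)^{1/2}\le K\sqrt{m\ell}\,2^mu^{2-r}.$$
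The total over the $m$ blocks is within the bound (3.4). The conditional means are controlled by Lemma 10. Finally, (2.4) extends to $x\in(1,2]$, where $\overline F_t(x)=0$. Hence
$$F_t(g_u)=\int_0^{2u}g'_u(x)\overline F_t(x)\,dx=\int u^{2-\beta}\chi(\beta)A_t(d\beta)+O(u^{2-r}).$$
This proves (3.4).

2) Write $x_i=\Delta_i^nX'$ and expand the squares in $Q_n$. By (3.2), the diagonal terms give $\widehat C'_n$, up to edge terms of $L^1$ norm at most $Km2^m\ell\Delta$.

The other terms form a linear combination, with total weight at most $m2^m$, of the averages
$$\frac1\ell\sum_l\sum_ix_{i+hl}\,x_{i+h'l},\qquad0\le h<h'<m.$$
Up to edge terms of $L^1$ norm at most $Km\ell\Delta$, such an average equals $\sum_{i>m\ell}x_i\bar x_i$, where $\bar x_i=\ell^{-1}\sum_lx_{i-(h'-h)l}$. The variable $\bar x_i$ is $\mathcal F_{(i-1)\Delta}$-measurable, and $\mathbb E\bar x_i^2\le K\Delta/\ell$. Separating the drift and martingale parts of $x_i$ gives $\mathbb E|\sum_ix_i\bar x_i|\le K\sqrt{\Delta/\ell}$. Since $\ell=8^m=n^{o(1)}$, the first part of (3.5) follows.

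3) Lemma 9 with $k=1$, together with (5.2), gives $\mathbb E|g_{u_n}(\Delta_i^nX)-x_i^2|^2\le K\Delta u_n^{4-2r}$. The triangle inequality in $\mathbb R^n$ yields the second part of (3.5). $\square$

### 5.3 Proofs for coverage and efficiency

Let $\Omega_n$ be the event that $(Q_j^n,\mu_j^n)_{j\le m}\in\mathcal K_n$. Integrating (3.4) and applying Markov's inequality, we get
$$\sup_{X\in\mathcal S(\Gamma)}\mathbb P(\Omega_n^c)\le Km2^m\Lambda/\ell\le Km^34^{-m}\to0.\tag{5.4}$$

**Proof of Theorem 3.** On $\Omega_n$ we have $L_n\le Q_n\le U_n$. Also $u_n^{4-2r}/\Delta\to0$, because $r<1$. So (4.2) follows from (5.4) and (3.5). For a fixed $X$ satisfying (M), the same inclusion holds with probability tending to $1$, by localization.

In each of the three cases, $\sqrt n(\widehat C'_n-C)/V_n'^{1/2}$ is asymptotically standard normal and $1/V'_n$ is tight. In (a) and (c) this is the classical result of Section 2.2. In (b) the increments of $X'$ are i.i.d. Gaussian, with $|b|\le\Gamma$ and $1/\Gamma\le c\le\Gamma^2$. It remains to let $\eta\to0$. $\square$

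The next lemma is where nonnegativity enters. Put $z(\beta)=e^{2-\beta}$, $z_0=z(\bar\beta)>1$ and $K_0=2e^2/(z_0-1)$.

**Lemma 11** *Let $z_1,\dots,z_D\in z(\mathcal B)$, repetitions being allowed, with $2D+2\le\Lambda$. Put*
$$p(z)=\prod_{i=1}^D\Big(\frac{z-z_i}{1-z_i}\Big)^2.$$
*For all $d\in\mathbb R$ and all finite nonnegative measures $\mu,\nu$ on $\mathcal B$,*
$$|d|\le K\int p(z(\beta))\,\mu(d\beta)+KK_0^{2D}u_n^{2-r}\,\|d+\widehat\nu-\widehat\mu\|_n.$$

**Proof.** Let $G=d+\widehat\nu-\widehat\mu$. Let $P(z)=\sum_iP_iz^i$ be either $p(z)$ or $p(z)(z-z_0)/(1-z_0)$. In both cases $P(1)=1$ and $\sum_i|P_i|e^{2i}\le K_0^{2D+1}$. With $h(\beta)=\int_{u_n}^{eu_n}u^{1-\beta}du\in(0,1]$, we have
$$\sum_iP_i\int_{e^iu_n}^{e^{i+1}u_n}G(u)\frac{du}u=d+\int P(z(\beta))h(\beta)\,(\nu-\mu)(d\beta).$$
All these intervals lie in $[u_n,1]$. So the left side is at most $e^2K_0^{2D+1}u_n^{2-r}\|G\|_n$ in absolute value.

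For the first choice of $P$ the integral against $\nu$ is nonnegative, and dropping it gives the upper bound on $d$. For the second choice we have $-Kp\le P\le0$ on $z(\mathcal B)$. The integral against $\nu$ is then nonpositive, and dropping it gives the lower bound. $\square$

**Proof of Theorem 4.** By (5.4) and localization, $\mathbb P(\Omega_n)\to1$. Choose $\theta\in(0,1/5]$ with $2\theta\log K_0<(1-r)/2$. Fix $\omega$ such that all $S_t$ are finite and $\sup_tA_t(\mathcal B)<\infty$.

For each $t$, let $M_t$ be the number of points of $S_t\cup\{\bar\beta\}$. Let $p_t$ be the polynomial of Lemma 11 whose nodes are the images of these points under $z$. Then $p_t(z(\cdot))$ vanishes on $S_t$. Since $S$ is compact, $t$ has an open neighborhood $O_t$ such that
$$p_t(z(\beta))\le e^{-M_t/\theta}\qquad\text{whenever }(t',\beta)\in S\text{ and }t'\in O_t.$$
Finitely many of the $O_t$ cover $[0,1]$. For large $n$, each interval $T_j$ lies in one of these finitely many sets.

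If $T_j\subset O_t$, take $p=p_t^N$ with $N=\lfloor\theta\log n/M_t\rfloor$. It has $D\le\theta\log n$ nodes, so $2D+2\le\Lambda$. On the support of $\mu_j^n$ we have $p(z(\beta))\le e^{M_t/\theta}/n$.

Suppose $\omega\in\Omega_n$, and let $(q_j,\nu_j)_{j\le m}\in\mathcal K_n$. The triangle inequality gives
$$\sum_j\|q_j-Q_j^n+\widehat\nu_j-\widehat\mu_j^n\|_n\le2\ell^2.\tag{5.5}$$
Applying Lemma 11 on each block and summing, we obtain
$$\Big|\sum_jq_j-Q_n\Big|\le\frac{K(\omega)}n+Kn^{2\theta\log K_0}u_n^{2-r}\ell^2=o(n^{-1/2}).$$
Thus $\sqrt n(U_n-L_n)1_{\Omega_n}\to0$ almost surely. By (3.5) and localization, $L_n$ and $U_n$ both equal $\widehat C'_n+o_{\mathbb P}(n^{-1/2})$, and $\widehat V_n\to V$ in probability. The remaining claims follow from the limit theorem for $\widehat C'_n$. $\square$

### 5.4 Indistinguishable alternatives

We now show that a perturbation which fits our statistics can be turned into one that no statistic detects. The price is a factor $n^{-o(1)}$ in its effect on $C$. The idea of exchanging volatility for small jumps comes from [11], and the use of Hermite expansions to compare Gaussian convolutions is standard [20].

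Put $\kappa=2-r$, $\varepsilon_n=e^{-m}\sqrt\Delta$ and $\Lambda'=\log(1/\varepsilon_n)=\Lambda+2m$. From now on $s$ stands for $2-\beta$, and $\|\cdot\|$ is the total variation norm.

We use three classical inequalities for a polynomial $\Pi$ of degree at most $N$; see [7]. Let $M$ be the maximum of $|\Pi|$ on $[0,L]$.

- Nikolskii: $M\le(N+1)^2L^{-1}\int_0^L|\Pi|$.
- Markov: $|\Pi'|\le2N^2M/L$ on $[0,L]$.
- Chebyshev: $|\Pi(L+y)|\le M\exp(2N\sqrt{y/L})$ for $y\ge0$.

**Lemma 12** *Let $\zeta$ be a signed measure on $[0,\kappa]$, and let $\Phi(y)=\int e^{(\kappa-s)y}\zeta(ds)$. Assume $\|\zeta\|+\int_0^\Lambda|\Phi|\le K\ell^2$. Let $R(s)$ be a product of at most $m+1$ factors $a_0+a_1s$ with $|a_0|,|a_1|\le1$. Then, for large $n$,*
$$\Big|\int R(s)x^s\zeta(ds)\Big|\le e^{30m^{3/2}}x^\kappa,\qquad\varepsilon_n\le x\le1.$$

**Proof.** Let $\Pi$ be the Taylor polynomial of $\Phi$ at $0$, of degree $N=6m^2$. On $[0,\Lambda']\subset[0,m^2]$ and for $j\le m+1$,
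$$|\Phi^{(j)}-\Pi^{(j)}|\le\|\zeta\|2^j\sum_{i>N-j}\frac{(2m^2)^i}{i!}\le\|\zeta\|2^je^{j-N+2em^2}\le K\ell^2(2e)^j.$$
Nikolskii's inequality thus gives $|\Pi|\le Km^4\ell^2$ on $[0,\Lambda]$. By Chebyshev's inequality and (5.1), passing to $[0,\Lambda']$ costs a factor of at most $\exp(12\sqrt6\,m^{3/2})$. By Markov's inequality, each derivative costs a further factor of at most $Km^2$. Hence
$$\max_{j\le m+1}\ \sup_{[0,\Lambda']}|\Phi^{(j)}|\le\exp\big(12\sqrt6\,m^{3/2}+Km\log m\big).$$

For $x=e^{-y}$, the integral in the statement equals $x^\kappa\,[R(\kappa-\partial_y)\Phi](y)$. The coefficients of this differential operator have absolute sum at most $4^{m+1}$. Since $12\sqrt6<30$, the result follows. $\square$

Suppose that numbers $d_n$ and signed measures $\nu_n$ on $\mathcal B$ satisfy
$$\|\nu_n\|+\|d_n+\widehat\nu_n\|_n\le K\ell^2.\tag{5.6}$$
Define
$$t_n=e^{-31m^{3/2}},\qquad P(s)=\prod_{j=1}^m\Big(1+\frac sj\Big),\qquad B_n(d\beta)=t_n\frac{sP(s)}\beta\,\nu_n(d\beta).\tag{5.7}$$
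The factor multiplying $\nu_n$ lies in $[0,Km^2t_n]$, so $\|B_n\|\to0$. Its positivity will preserve the sign constraint. Its zeros at $-1,\dots,-m$ will make the higher moments of the hidden jumps negligible.

**Proposition 13** *Let $X\in\mathcal L(\Gamma)$ and assume (5.6). Suppose that*
$$F_n(dx)=F(dx)+f_{B_n}(x)1_{(0,\varepsilon_n]}(x)\,dx$$
*is a nonnegative measure. Then, for large $n$, there is $X^n\in\mathcal L^\pm(2\Gamma)$ with mixing measure $A+B_n$ and integrated volatility*
$$c_n=c+t_nd_n+O(\Delta^{1-r/2}).$$
*The total variation distance between the laws of the observations of $X$ and of $X^n$ tends to $0$.*

**Proof.** Write $\varepsilon=\varepsilon_n$, $f=f_{B_n}$ and $M_k=\int_0^\varepsilon x^kf(x)\,dx$. We obtain $X^n$ from $X$ by replacing $F$ with $F_n$ and $c$ with $c_n=c-M_2$.

1) Let $\zeta$ be the image of $\nu_n$ under $\beta\mapsto s$, plus the mass $d_n$ at $0$. By (5.6) we have $|d_n|\le K\ell^2$ and $\int_0^\Lambda|\Phi|=\|d_n+\widehat\nu_n\|_n\le K\ell^2$. So Lemma 12 applies.

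Since $f(x)=t_nx^{-3}\int sP(s)x^s\zeta(ds)$, we get $|f(x)|\le e^{-m^{3/2}}x^{-1-r}$ on $[\varepsilon,1]$. For $x\in(0,1]$,
$$\overline F_n(x)-\overline F(x)-\int x^{-\beta}B_n(d\beta)=-\int_{x\vee\varepsilon}^1f(y)\,dy-B_n(\mathcal B).$$
The right side is $o(1)\,x^{-r}$, uniformly in $x$. Also $\int_0^1x^2|f|\le K\|B_n\|\to0$, so $c_n\to c$. Therefore $X^n\in\mathcal L^\pm(2\Gamma)$, with mixing measure $A+B_n$.

2) Integration gives
$$M_2=t_n\int P(s)\varepsilon^s\zeta(ds)-t_nd_n,\qquad M_k=t_n\varepsilon^{k-2}\int\frac{sP(s)}{s+k-2}\,\varepsilon^s\zeta(ds)\quad(k\ge3).$$
By Lemma 12, $|M_2+t_nd_n|\le\varepsilon^\kappa\le\Delta^{1-r/2}$. This is the claim on $c_n$.

For $3\le k\le m+2$, the denominator cancels a factor of $P$, and Lemma 12 gives $|M_k|\le\varepsilon^{k-r}$. For $k>m+2$ we use $|M_k|\le\varepsilon^{k-2}$, which gives $\Delta^{1-k}M_k^2\le\Delta^{-1}e^{-2m^2}\le\Delta$. In both cases
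$$\Delta^{1-k}M_k^2\le\Delta^{1-r}.\tag{5.8}$$

3) Interpolate linearly between $(c,F)$ and $(c_n,F_n)$, with parameter $\vartheta\in[0,1]$. Let $p_\vartheta$ be the density of one increment. Put $v=c/2$, and let $\phi$ be the $N(0,v\Delta)$ density. Then $p_\vartheta=\phi*\pi_\vartheta$ for a probability measure $\pi_\vartheta$.

The characteristic exponent is affine in $\vartheta$, with slope $\sum_{k\ge3}(i\xi)^kM_k/k!$ at frequency $\xi$. By Fourier inversion, $\partial_\vartheta p_\vartheta=\Delta\,(\Psi\phi)*\pi_\vartheta$, where
$$\Psi(x)=\sum_{k\ge3}\frac{M_k}{k!\,(v\Delta)^{k/2}}\,\mathrm{He}_k\Big(\frac x{\sqrt{v\Delta}}\Big)$$
and the $\mathrm{He}_k$ are the Hermite polynomials. The Cauchy–Schwarz inequality gives $((\Psi\phi)*\pi_\vartheta)^2\le p_\vartheta\cdot((\Psi^2\phi)*\pi_\vartheta)$. By orthogonality and (5.8),
$$n\int\frac{(\partial_\vartheta p_\vartheta)^2}{p_\vartheta}\le\Delta\int\Psi^2\phi=\sum_{k\ge3}\frac{\Delta^{1-k}M_k^2}{v^kk!}\le e^{1/v}\Delta^{1-r}.$$
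Integrating $\partial_\vartheta\sqrt{p_\vartheta}$ over $[0,1]$ yields $n\int(\sqrt{p_1}-\sqrt{p_0})^2\to0$. Since the increments are i.i.d., the total variation distance tends to $0$. $\square$

### 5.5 Proofs for the lower bounds

Suppose that the observations of $X$ and $X^n$ are at vanishing total variation distance, and that $I'_n$ has asymptotic coverage at least $1-\alpha$ under both. Then, under $X$, the interval $I'_n$ contains both $c$ and $c_n$ with probability at least $1-2\alpha-o(1)$. Hence
$$\liminf_n\mathbb P\big(|I'_n|\ge|c_n-c|\big)\ge1-2\alpha.\tag{5.9}$$
We also note that $t_n=n^{-o(1)}$ and $\rho_nt_n\to\infty$.

**Proof of Theorem 5.** Let $\mu(d\beta)=\chi(\beta)A(d\beta)$, and define the local modulus
$$\omega_n=\sup\big\{|d|:\ \|d+\widehat\nu\|_n\le2\ell^2\text{ for some finite signed measure }\nu\ge-\mu\big\}.$$

1) On $\Omega_n$, take any element of $\mathcal K_n$. Put $d=\sum_jq_j-Q_n$ and $\nu=\sum_j(\nu_j-\mu_j^n)$. This pair is admissible in the definition of $\omega_n$, by (5.5) and $\sum_j\mu_j^n\le\mu$. Hence $U_n-L_n\le2\omega_n$ on $\Omega_n$. Since $\widehat V_n\to2c^2$ in probability,
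$$\mathbb P\big(|I_n|\le K(\omega_n\vee\sqrt\Delta)\big)\to1.\tag{5.10}$$

2) Every admissible pair satisfies (5.6). Indeed, with $G(y)=d+\widehat\nu(e^{-y})$,
$$\int\frac{(1-e^{-s})^2}s\,\nu(d\beta)=\int_0^1\big(G(y)-G(y+1)\big)\,dy\le2\ell^2.$$
The integrand on the left is bounded above and away from $0$ on $\mathcal B$, and $\nu\ge-\mu$. So $\|\nu\|\le K\ell^2$. In particular $\omega_n<\infty$.

3) For those $n$ with $\omega_n\ge\sqrt\Delta$, choose an admissible pair $(d_n,\nu_n)$ with $|d_n|\ge\omega_n/2$. By (5.7), $B_n\ge-Km^2t_nA$. For large $n$, this gives $A+B_n\ge0$, and together with (D) it gives $F_n\ge0$. Proposition 13 then provides $X^n\in\mathcal L(2\Gamma)$. Since $\Delta^{1-r/2}=o(t_n\sqrt\Delta)$, we have $|c_n-c|\ge t_n\omega_n/3$.

For the other $n$, keep $F$ and take $c_n=c+t_n\sqrt\Delta$. The total variation distance is then at most that between the two Gaussian samples, which is $O(t_n)$.

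In both cases $|c_n-c|\ge t_n(\omega_n\vee\sqrt\Delta)/3$. With (5.10) this proves (4.3), and (4.4) follows from (5.9). $\square$

**Proof of Theorem 6.** Put $h=\beta_0-r$, so that $\gamma^2=\kappa^2-h^2$. We use the limiting Dolph–Chebyshev window of van der Maas [19], that is, the identity
$$\cosh\big(h\sqrt{y^2-\Lambda^2}\big)=\cosh(hy)-\frac{h\Lambda}2\int_{-h}^h\frac{J_1(\Lambda\sqrt{h^2-t^2})}{\sqrt{h^2-t^2}}\,e^{ty}\,dt.$$
Here $J_1$ is the Bessel function, and $|J_1(x)|\le|x|/2$. Consequently
$$\Theta(y):=e^{-\kappa y}\cosh\big(h\sqrt{y^2-\Lambda^2}\big)=\int e^{-sy}\tau(ds),$$
where the signed measure $\tau$ has mass $1/2$ at each endpoint of $[\kappa-h,\kappa+h]$, and a density bounded by $K\Lambda^2$ in between.

Let $\nu_n$ be the restriction of $s^{-1}\tau(ds)$ to $[\kappa-h,\kappa]$, viewed as a measure in $\beta=2-s\in[r,\beta_0]$. Let $d_n=-\int_\Lambda^\infty\Theta$. On $[0,\Lambda]$ we have $|\Theta(y)|\le e^{-\kappa y}$, and so
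$$|d_n+\widehat\nu_n(e^{-y})|=\Big|\int_y^\Lambda\Theta-\int_{s>\kappa}\frac{e^{-sy}}s\,\tau(ds)\Big|\le K\Lambda^2e^{-\kappa y}.$$
Also $\|\nu_n\|\le K\Lambda^2$. Thus (5.6) holds.

On $[\Lambda,\infty)$ the function $\Theta$ is positive. At $y_0=\kappa\Lambda/\gamma$ we have $-\kappa y_0+h\sqrt{y_0^2-\Lambda^2}=-\gamma\Lambda$. Integrating over $[y_0,y_0+1]$ gives
$$|d_n|\ge\tfrac12e^{-\kappa-\gamma\Lambda}\ge n^{-\gamma/2}/K.$$

It remains to check the signs. In case (a), $|f_{B_n}(x)|\le2\|B_n\|x^{-1-\beta_0}$ on $(0,1]$, so (D) gives $F_n\ge0$ for large $n$. In case (b), the only atom of $\nu_n$ is positive and its density is bounded by $K\Lambda^2$. Hence $B_n\ge-Km^2\Lambda^2t_nA$, so that $A+B_n\ge0$ and $F_n\ge0$ for large $n$.

Proposition 13 therefore provides $X^n$ in $\mathcal L^\pm(2\Gamma)$ in case (a), and in $\mathcal L(2\Gamma)$ in case (b). Since $\gamma<\kappa$, for large $n$ we have $|c_n-c|\ge t_n|d_n|/2\ge n^{-\gamma/2}/\rho_n$. We conclude by (5.9). $\square$
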